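\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[scale=0.8]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\def\cS{{\mathcal S}}

\title{A short proof of optimal decentralization\\ in binary choice composite congestion games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Wan's theorem on decentralization in congestion games with two parallel arcs and convex, strictly increasing, continuously differentiable costs. The theorem states that an atomic splittable player who alone may share her stock among independent deputies has an optimal way of doing so, and it distinguishes three cases by her relative weight. The original proof classifies equilibria by the arcs that each player uses. Here one scalar inequality describes all of them. It shows that the loads which the player can induce form a compact interval, on which her cost is an explicit continuous function. Wan's theorems on single-atomic strategies, on Stackelberg leadership and on the costs of the other players follow from the same description.
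\end{abstract}
\medskip

\textbf{Keywords}~~ routing, decentralization, composite congestion game, aggregative game, Stackelberg game

\section{Introduction}
This paper simplifies the theory of unilateral decentralization developed by Wan 2016 \cite{Wan16}. Atomic players, who can split their stock, share two parallel arcs with nonatomic players. One atomic player may hand her stock over to finitely many atomic deputies and a continuum of nonatomic ones. Each deputy routes his share selfishly, and she pays their total cost. The number of deputies is unbounded, and her cost depends on them only through an equilibrium. It is therefore not evident that she has a best choice.

An example shows what is at stake. Let the per-unit costs be $c_1(t)=t$ and $c_2(t)=t+48$, and let there be two atomic players, of weight $16$ and $28$. The larger one pays $1160$ at the equilibrium. If she hands all her stock to nonatomic deputies, she pays $1148$. With one atomic deputy of weight $16$ and nonatomic deputies for the rest, she pays $1144$, and no strategy does better.

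For two parallel arcs with convex, strictly increasing and continuously differentiable costs, this paper reproves the four theorems of \cite{Wan16}:

(i) Any cost that the player can obtain is obtained with at most one atomic deputy (Theorem~\ref{thm:sa}). She has an optimal strategy, and explicit thresholds on the weights delimit a nonatomic, a trivial and a nontrivial case (Theorem~\ref{thm:best}, the main theorem).

(ii) Her optimal cost is that of a Stackelberg leader (Theorem~\ref{thm:stack}).

(iii) Her decentralization lowers neither the social cost nor the cost of any opponent (Theorem~\ref{thm:impact}).

The proof rests on one observation. At an equilibrium, an atomic player of weight $w$ sends on the dearer arc an amount proportional to $(w-h)^+=\max\{w-h,0\}$. The factor and the threshold $h\ge 0$ depend only on the load of the cheaper arc. Since $w\mapsto(w-h)^+$ is superadditive, any set of atomic deputies sends there, at a given load, no more than the player herself would. Every amount up to hers is sent by a single deputy of suitable weight. In effect, then, the player chooses a load in an interval.

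The plan is the following. Section~\ref{sec:model} recalls the model. Sections~\ref{sec:opt} and~\ref{sec:impact} state the results on optimal decentralization and on its impact, and Section~\ref{sec:disc} comments on the method. All the proofs are in Section~\ref{sec:proofs}.

\subsection*{Related literature}
The closest work is Wan 2016 \cite{Wan16}, to whom the model and the theorems are due; I know of no other proof of the main theorem. (References are to the arXiv version.) That proof sorts equilibria into four modes, subdivided according to the numbers of deputies and of opponents who use both arcs. It determines when each mode occurs and orders the transitions between them. This takes twelve lemmas. The last one supplies the continuity on which existence rests in the nontrivial case, and its proof is omitted there because of its length. The present proof uses three short lemmas. It needs neither the modes nor the continuity of the equilibrium in the strategy.

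Several ingredients of \cite{Wan16} are kept and proved afresh. These are the functions $h$ and $a$, the summation which shows that the same arc is always the cheaper one, the remark that the load determines the cost, and the derivative computed in the trivial case. The weight of the equivalent single deputy also appears there, within one mode. The proofs of Theorems~\ref{thm:stack} and~\ref{thm:impact} follow Wan's plan with shorter estimates.

Writing each player's equilibrium action as a function of the aggregate is a classical device. It goes back to Selten 1970 \cite{Sel70} and Novshek 1985 \cite{Nov85}, and is known as the replacement function; see Cornes and Hartley 2005 \cite{CH05}. Routing games on parallel arcs are viewed as aggregative games in Jacquot and Wan 2018 \cite{JW18}, among others. What this paper adds is to use the superadditivity of the replacement function in the weight, and to optimize over loads instead of strategies.

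Finally, Orda et al.\ 1993 \cite{ORS93} and Wan 2012 \cite{Wan12} compare the equilibrium flows of players of different weights on parallel arcs. The effect of merging players is studied by Hayrapetyan et al.\ 2006 \cite{HTW06}, Wan 2012 \cite{Wan12} and Huang 2013 \cite{Hua13}, and that of transferring stock between atomic players by Meunier and Pradeau 2015 \cite{MP15}.

\section{Model and preliminary results}\label{sec:model}
\subsection{Composite congestion games on two arcs}
Two parallel arcs with per-unit costs $c_1$ and $c_2$ are shared by nonatomic players of total weight $T^0\ge0$ and by $N\ge1$ atomic players of weights $T^1,\dots,T^N>0$. Let $M=\sum_{j=0}^N T^j$.

\begin{assumption}\label{as:cost}
On an open interval containing $[0,M]$, each $c_r$ is convex, strictly increasing and of class $C^1$. On $[0,M]$ it is non-negative.
\end{assumption}

In particular $c_r'>0$ on $[0,M]$. A \emph{flow} of weight $w$ is a pair $v=(v_1,v_2)\in\mathbb R_+^2$ with $v_1+v_2=w$. Each atomic player chooses a flow of her weight, and one more flow records the choices of the nonatomic players. The \emph{load} $t$ is the total weight on arc~1. At load $t$, flow $v$ costs
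\[
L_v(t)=v_1c_1(t)+v_2c_2(M-t),
\]
and the social cost is $C\!S=t\,c_1(t)+(M-t)\,c_2(M-t)$. Write $u^j$ for the cost of atomic player $j$'s flow, and $u^0=\min\{c_1(t),c_2(M-t)\}$ for the per-unit equilibrium cost of the nonatomic players.

At a \emph{composite equilibrium} (CE; Harker 1988 \cite{Har88}), nonatomic players use only arcs of least cost, and each atomic player minimizes her cost given the other flows. Under Assumption~\ref{as:cost}, every such game has exactly one CE (Richman and Shimkin 2007 \cite{RS07}, Wan 2012 \cite{Wan12}). This standard fact, which is needed to pose the problem, is the only result quoted without proof.

For $t\in[0,M]$, put
\[
d(t)=c_2(M-t)-c_1(t),\qquad h(t)=\frac{d(t)}{c_1'(t)},\qquad a(t)=\frac{c_2'(M-t)}{c_1'(t)},\qquad H=h(M).
\]
The function $d$ is strictly decreasing. As in \cite{Wan16}, the arcs are numbered as follows.

\begin{assumption}\label{as:label}
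Either $H>0$, in which case let $\tau=M$; or $H\le 0$ and $d$ has a zero $\tau\in[0,M]$, which satisfies
\begin{equation}\label{eq:label}
\tau\ge a(\tau)(M-\tau).
\end{equation}
\end{assumption}

This is no restriction. If $d$ has no zero, exchanging the arcs changes its sign. If it has one, exchanging the arcs reverses \eqref{eq:label}.

\subsection{Unilateral decentralization and SA strategies}
The decentralizing player is player $N$, and her weight is written $m=T^N$. Her set of \emph{strategies} $\cS$ consists of all the vectors $\alpha=(\alpha^0,\alpha^1,\dots,\alpha^n)$ with
\[
n\ge0,\qquad \alpha^0\ge0,\qquad \alpha^1\ge\dots\ge\alpha^n>0,\qquad \textstyle\sum_{i=0}^n\alpha^i=m.
\]
Under $\alpha$, her place is taken by nonatomic deputies of total weight $\alpha^0$ and by atomic deputies of weights $\alpha^1,\dots,\alpha^n$. Let $z_\alpha$ be the CE of the resulting game, $t_\alpha$ its load, and $U(\alpha)$ the total cost of the deputies at $z_\alpha$. (When the arcs have equal cost, the nonatomic flow may be shared between deputies and opponents in any feasible way; no cost depends on this.) Two strategies are \emph{equivalent} if they give the same value of $U$. A strategy is \emph{optimal} if it minimizes $U$ on $\cS$.

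For $s\in[0,m]$, the \emph{single-atomic (SA) strategy} $s$ gives weight $s$ to one atomic deputy, absent if $s=0$, and the rest to nonatomic deputies. The \emph{nonatomic strategy} $\underline\alpha$ is $s=0$. The \emph{trivial strategy} $\bar\alpha$ is $s=m$, so that $z_{\bar\alpha}$ is the CE of the original game. Assumptions~\ref{as:cost} and~\ref{as:label} are in force from now on.

\begin{theorem}\label{thm:sa}
Each strategy in $\cS$ is equivalent to an SA strategy with the same load.
\end{theorem}

\section{Optimal decentralization}\label{sec:opt}
\subsection{Existence and form of an optimal strategy}
Let $T^{\max}$ and $T^{\Sigma}$ be the maximum and the sum of $T^1,\dots,T^{N-1}$, both being $0$ if $N=1$.

\begin{theorem}\label{thm:best}
Player $N$ has an optimal strategy, which can be taken SA. There are three cases.

1 {\em (nonatomic)}. All her strategies are equivalent to $\underline\alpha$, hence optimal, under either of these conditions:

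\quad (1.1) $H>0$, and either $\max\{T^{\max},m\}\le H$, or $T^{\max}>H$ and $m\le C_0$;

\quad (1.2) $H\le0$, and either $T^\Sigma+m\le C_1$, or $T^\Sigma>C_1$ and $m\le C_2$.

2 {\em (trivial)}. The only optimal strategy is $\bar\alpha$ under either of these conditions:

\quad (2.1) $H>0$ and $T^{\max}\le H<m$;

\quad (2.2) $H\le0$, $N=1$ and $m>C_1$.

3 {\em (nontrivial)}. Outside cases 1 and 2, it can happen that neither $\underline\alpha$ nor $\bar\alpha$ is optimal.
\smallskip

For given arc costs, the constants depend only on $M,T^1,\dots,T^{N-1}$. One has $C_1=(M-\tau)(1+a(\tau))$. In the conditions where they occur, $C_0$ and $C_2$ are the value of $h$ at the unique root in $[0,\tau)$ of
\begin{equation}\label{eq:root}
(M-t)(1+a(t))=\sum_{j=1}^{N-1}\bigl(T^j-h(t)\bigr)^+ .
\end{equation}
The constants are strictly positive, except that $C_1=0$ when $H=0$.
\end{theorem}

These are the constants found in the proofs of \cite{Wan16}. The statement given there calls all three strictly positive, which overlooks the boundary value $H=0$. The exception is unavoidable: if $H=0$ and $N=1$, then $\bar\alpha$ is the only optimal strategy however small $m$ is.

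\subsection{Comparison with the Stackelberg game}
In the Stackelberg game, player $N$ first commits to a flow $x$ of weight $m$. Her opponents then play the CE of the game with costs $c_r(x_r+\cdot\,)$. Let $\Pi(x)$ be her resulting cost. A subgame perfect equilibrium consists of a minimizer of $\Pi$ together with these responses.

\begin{theorem}\label{thm:stack}
The Stackelberg game has a subgame perfect equilibrium, and
\[
\min_x\Pi(x)=\min_{\alpha\in\cS}U(\alpha).
\]
\end{theorem}

\section{Impact of decentralization}\label{sec:impact}
The last theorem compares an arbitrary strategy with not decentralizing.

\begin{theorem}\label{thm:impact}
For every $\alpha\in\cS$,
\[
C\!S(z_\alpha)\ge C\!S(z_{\bar\alpha})\qquad\text{and}\qquad u^j(z_\alpha)\ge u^j(z_{\bar\alpha}),\quad 0\le j\le N-1.
\]
These are all equalities if $\alpha=\bar\alpha$ or if case 1 of Theorem~\ref{thm:best} holds. Otherwise they are all strict.
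\end{theorem}

\section{Discussion and perspectives}\label{sec:disc}
The proof gives a way to compute an optimal strategy. One minimizes an explicit function $V$ of the load over an interval, and reads off the weight of the atomic deputy from a second explicit function $S$. It also shows that the four alternatives of the nonatomic case are a single inequality, $m\le C$.

The argument depends on there being two arcs, since one number then describes the congestion. With more arcs, a single deputy would have to match several loads with one weight. Nothing is claimed here about such networks, or about simultaneous decentralization by several players.

\section{Auxiliary results and proofs}\label{sec:proofs}
\subsection{Notation and three lemmas}
The function $a$ is positive and non-increasing on $[0,M]$. The functions $d$ and $h$ are positive on $[0,\tau)$, non-negative at $\tau$, and negative on $(\tau,M]$. Since $c_1'$ is positive and non-decreasing, $h$ is decreasing on $[0,\tau]$. For $w\ge0$ and $t\in[0,\tau]$, define
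\begin{align*}
\rho(w,t)&=\frac{(w-h(t))^+}{1+a(t)}, & R(t)&=M-t-\sum_{j=1}^{N-1}\rho(T^j,t),\\
S(t)&=h(t)+(1+a(t))R(t), & V(t)&=m\,c_1(t)+R(t)\,d(t).
\end{align*}
These functions are continuous, $\rho$ is non-decreasing in $t$, and $R$ is strictly decreasing. Note also that a flow $v$ of weight $w$ costs
\begin{equation}\label{eq:cost}
L_v(t)=w\,c_1(t)+v_2\,d(t).
\end{equation}

\begin{lemma}\label{lm:reply}
In a profile of flows with load $t$, let $v$ be either the flow of an atomic player of weight $w$ who plays a best reply, or a nonatomic flow using only arcs of least cost.

1. If $t\le\tau$ and $v$ is atomic, then $v_2=\rho(w,t)$.

2. If $t>\tau$, then $v_1\le a(\tau)v_2$, whereas $t>a(\tau)(M-t)$.
\end{lemma}

\begin{proof}
When an atomic player shifts weight from arc 2 to arc 1, her cost changes at the rate $c_1'(t)\,[v_1-a(t)v_2-h(t)]$. At a best reply, therefore,
\begin{equation}\label{eq:foc}
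v_1>0\ \Rightarrow\ v_1\le a(t)v_2+h(t),\qquad\quad v_2>0\ \Rightarrow\ v_1\ge a(t)v_2+h(t).
\end{equation}

1. Here $h(t)\ge0$. If $v_2=0$, then $w=v_1\le h(t)$, so $\rho(w,t)=0$. If $v_2>0$, the second implication gives $v_1>0$. Both inequalities then hold, which means $(1+a(t))v_2=w-h(t)$.

2. Here $h(t)<0$. If $v_1>0$, then $v$ is atomic, and $v_1\le a(t)v_2\le a(\tau)v_2$. The last inequality follows from $t>\tau$ and \eqref{eq:label}, which applies because $\tau<M$.
\end{proof}

\begin{lemma}\label{lm:load}
For every $\alpha\in\cS$, the load $t_\alpha$ is the largest $t\in[0,\tau]$ such that
\begin{equation}\label{eq:main}
\sum_{i=1}^n\rho(\alpha^i,t)\le R(t).
\end{equation}
Equality in \eqref{eq:main} can hold only at $t_\alpha$, and does hold there if $d(t_\alpha)>0$. Moreover $U(\alpha)=V(t_\alpha)$.
\end{lemma}

\begin{proof}
If $t_\alpha>\tau$, summing $v_1\le a(\tau)v_2$ over all the flows contradicts Lemma~\ref{lm:reply}(2). So $t_\alpha\le\tau$. The difference $R(t)-\sum_{i=1}^n\rho(\alpha^i,t)$ is strictly decreasing in $t$. By Lemma~\ref{lm:reply}(1), its value at $t_\alpha$ is the nonatomic weight on arc~2. This weight is non-negative, and it is zero if $d(t_\alpha)>0$, in particular if $t_\alpha<\tau$. The claims on \eqref{eq:main} follow. Finally, either $d(t_\alpha)=0$, or the deputies put total weight $R(t_\alpha)$ on arc~2. In both cases \eqref{eq:cost} gives $U(\alpha)=V(t_\alpha)$.
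\end{proof}

Put $t_-=t_{\bar\alpha}$, $t_+=t_{\underline\alpha}$ and $C=S(t_+)$. Thus $t_-$ and $t_+$ are the largest solutions of $\rho(m,t)\le R(t)$ and of $0\le R(t)$, respectively.

\begin{lemma}\label{lm:interval}
1. Every load $t_\alpha$ lies in $[t_-,t_+]$. Every $t\in(t_-,t_+]$ is the load of the SA strategy $S(t)$.

2. One has $t_-=t_+$ if and only if $m\le C$.

3. If $m>C$, then $m>h(t_-)>0$, and $\bar\alpha$ is the only strategy with load $t_-$.
\end{lemma}

\begin{proof}
Let $t\in[0,\tau]$, and let $k$ be the number of atomic deputies heavier than $h(t)$. Then
\begin{equation}\label{eq:super}
\sum_{i=1}^n(\alpha^i-h(t))^+=\sum_{i=1}^k\alpha^i-k\,h(t)\le (m-h(t))^+ .
\end{equation}
So the left side of \eqref{eq:main} lies between $0$ and $\rho(m,t)$, whence $t_-\le t_\alpha\le t_+$.

For $t\le t_+$ one has $R(t)\ge0$. Hence $S(t)\ge0$, $\rho(S(t),t)=R(t)$, and
\begin{equation}\label{eq:S}
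t\le t_-\iff\rho(m,t)\le R(t)\iff m\le S(t).
\end{equation}
If $t\in(t_-,t_+]$, then $S(t)\in[0,m)$ is therefore an SA strategy which gives equality in \eqref{eq:main} at $t$. Its load is $t$ by Lemma~\ref{lm:load}. This proves 1, and \eqref{eq:S} at $t=t_+$ proves 2.

If $m>C$, then $t_-<t_+\le\tau$, so $h(t_-)>0$ and $R(t_-)>0$. Let $t_\alpha=t_-$. Lemma~\ref{lm:load}, applied to $\alpha$ and to $\bar\alpha$, gives $\sum_{i=1}^n\rho(\alpha^i,t_-)=R(t_-)=\rho(m,t_-)$. The two sides of \eqref{eq:super} are thus equal and positive at $t_-$. This forces $m>h(t_-)$, $k=1$ and $\alpha^1=m$.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sa}}]
By Lemma~\ref{lm:interval}(1), $t_\alpha$ is also the load of $\bar\alpha$ or of the SA strategy $S(t_\alpha)$. By Lemma~\ref{lm:load}, the load determines the cost.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:best}}]
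The continuous function $V$ has a minimizer on $[t_-,t_+]$. By Lemmas~\ref{lm:load} and~\ref{lm:interval}(1), this point is the load of an SA strategy, and that strategy is optimal.
\smallskip

1. If $m\le C$, all strategies have the same load by Lemma~\ref{lm:interval}, hence the same cost. It remains to write out $C=S(t_+)$. By the definition of $R$,
\[
(1+a(\tau))R(\tau)=
\begin{cases}
-\sum_{j=1}^{N-1}(T^j-H)^+ &\text{if } H>0,\\
C_1-T^\Sigma &\text{if } H\le0.
\end{cases}
\]
So $R(\tau)\ge0$ means $T^{\max}\le H$ if $H>0$, and $T^\Sigma\le C_1$ if $H\le0$. When it holds, $t_+=\tau$, and $C$ equals $H$ or $C_1-T^\Sigma$ respectively. When it fails, $t_+<\tau$, so $R(t_+)=0$ by Lemma~\ref{lm:load}. Then $t_+$ is the unique root of \eqref{eq:root}, and $C=h(t_+)>0$ is the constant called $C_0$ or $C_2$. Thus case 1 is exactly the condition $m\le C$. Also, for $H\le 0$, the constant $C_1$ is positive unless $\tau=M$, that is, unless $H=0$.
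\smallskip

2. Under either condition, $\rho(T^j,\cdot\,)$ vanishes for $1\le j\le N-1$, so $R(t)=M-t$. The values of $C$ just found show that $m>C$. Since $d'=-(1+a)c_1'$,
\[
V'(t)=c_1'(t)\,\bigl(m-S(t)\bigr),
\]
which is positive on $(t_-,t_+]$ by \eqref{eq:S}. So $t_-$ is the only optimal load, and $\bar\alpha$ is the only optimal strategy by Lemma~\ref{lm:interval}(3).
\smallskip

3. In the example of the introduction, $m=28$, $a=1$, $h(t)=92-2t$ and $R(t)=44-t-(t-38)^+$. Hence $[t_-,t_+]=[38,41]$, $C=10<m$ and $0<H=4<T^{\max}$, so neither case 1 nor case 2 applies. On this interval $V(t)=4(t-40)^2+1144$. The SA strategy $S(40)=16$ is thus optimal, while $\bar\alpha$ and $\underline\alpha$ are not.
\end{proof}

The two remaining proofs use the tangent inequality for the convex function $L_v$:
\begin{equation}\label{eq:tangent}
L_v(t)\ge L_v(t_0)+(t-t_0)\,c_1'(t_0)\,\bigl[v_1-a(t_0)v_2\bigr],\qquad t,t_0\in[0,M].
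\end{equation}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:stack}}]
Let $\alpha$ be optimal. If the leader commits to the total flow of the deputies at $z_\alpha$, then the opponents' flows at $z_\alpha$ form the CE of the second stage, and she pays $U(\alpha)$. It remains to show that $\Pi(x)\ge U(\alpha)$ for every $x$. Let $t$ be the load which results from $x$.

Suppose that $d(t)\le0$, so that $t\ge\tau$ and $d(\tau)=0$. If $t>\tau$, Lemma~\ref{lm:reply}(2) applies to all the followers, and subtracting their flows from the total gives $x_1>a(\tau)x_2$. So, whether $t>\tau$ or $t=\tau$, inequality \eqref{eq:tangent} yields
\[
\Pi(x)=L_x(t)\ge L_x(\tau)=m\,c_1(\tau)\ge m\,c_1(t_+)=U(\underline\alpha)\ge U(\alpha).
\]

Suppose that $d(t)>0$. The nonatomic followers avoid arc 2, so $x_2=R(t)$ by Lemma~\ref{lm:reply}(1). Hence $t\le t_+$ and $\Pi(x)=V(t)$. If $t\ge t_-$, this is at least $U(\alpha)$. If $t<t_-$, let $\bar x$ be player $N$'s flow at $z_{\bar\alpha}$. Since $R(t)+t$ is non-increasing and $R(t_-)\ge\rho(m,t_-)=\bar x_2$,
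\[
m\ge x_2=R(t)\ge\bar x_2+(t_--t).
\]
She can therefore deviate from $z_{\bar\alpha}$ by moving weight $t_--t$ to arc~2. This produces the same load $t$, with at most $x_2$ of her stock on the dearer arc, so it costs her at most $\Pi(x)$. As $z_{\bar\alpha}$ is an equilibrium, $\Pi(x)\ge U(\bar\alpha)\ge U(\alpha)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:impact}}]
Let $t=t_\alpha$. By Lemma~\ref{lm:reply}(1) and \eqref{eq:cost},
\[
u^0(z_\alpha)=c_1(t),\qquad u^j(z_\alpha)=T^jc_1(t)+\rho(T^j,t)\,d(t),\quad 1\le j\le N-1.
\]
Like the social cost, these depend only on $t$. If $\alpha=\bar\alpha$ or $m\le C$, then $t=t_-$, and all the equalities hold.

Otherwise, Lemma~\ref{lm:interval} gives $t>t_-$ and $m>h(t_-)>0$. In particular $u^0$ strictly increases. Let $v^j$ be the flow of atomic player $j$ at $z_{\bar\alpha}$. Since $v^j_2=\rho(T^j,t_-)$,
\begin{equation}\label{eq:min}
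v^j_1-a(t_-)v^j_2=\min\{T^j,h(t_-)\}>0,\qquad 1\le j\le N.
\end{equation}
For $1\le j\le N-1$, the bound $\rho(T^j,t)\ge v^j_2$ and then \eqref{eq:tangent} give
\[
u^j(z_\alpha)\ge L_{v^j}(t)>L_{v^j}(t_-)=u^j(z_{\bar\alpha}).
\]
Finally, the social cost is a strictly convex function of the load. Summing \eqref{eq:min} shows that its derivative at $t_-$, divided by $c_1'(t_-)$, is
\[
t_--a(t_-)(M-t_-)-h(t_-)=T^0+\sum_{j=1}^{N}\min\{T^j,h(t_-)\}-h(t_-).
\]
This is non-negative, because the term $j=N$ equals $h(t_-)$. Hence the social cost is strictly larger at $t$ than at $t_-$.
\end{proof}

\end{document}
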